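\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\Delta t_n}
\newcommand{\dx}{\Delta x_n}

\title{Convergence of finite mean field games to a first order\\ mean field game: a proof by counting paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadikhanloo and Silva \cite{HS} approximated a first order Mean Field Game (MFG) by entropy penalized MFGs with finitely many times and states. They proved that the equilibria, their time marginals and their value functions converge along subsequences. We give a short proof of this theorem, under the same conditions on the grids and on the penalization. We use only part of their assumptions on the data: a convex cost of the velocity that grows at least like a power $q>1$, bounded continuous couplings, and a compactly supported initial distribution. The proof rests on a counting argument. The grid paths that are not extremely improbable carry almost all the mass, lie in a fixed compact set, and are almost optimal.
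\end{abstract}

\section{Introduction}
The theory of Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes equilibria of dynamic games with a continuum of small identical players. In a first order MFG the dynamics are deterministic. An equilibrium can then be viewed as a probability measure on paths, almost all of which are optimal against the time marginals of that measure.

MFGs with finitely many times and states, or {\it finite MFGs}, were studied by Gomes, Mohr and Souza \cite{GMS}. Hadikhanloo and Silva \cite{HS} connected the two models. They discretize a first order MFG with time step $T/N_n^t$ and space step $1/N_n^s$, and add an entropy term with weight $\epsilon_n$. Their main result, \cite[Theorem 4.1]{HS}, applies when $N_n^t/N_n^s\to0$ and $\epsilon_nN_n^t\log N_n^s\to0$. It states that the discrete equilibria have limit points, that these are equilibria of the continuous game, and that the marginals and the value functions converge along the same subsequences. Their proof obtains compactness from moment estimates. It then identifies the limit of the value functions by the method of Barles and Souganidis \cite{BS}, which requires half-relaxed limits, a separate study of the terminal time, a consistency argument and a comparison principle. Finally, it passes to the limit in the expected costs. The approach was extended to control-affine dynamics in \cite{GS} and to data with polynomial growth in \cite{GSZ}.

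The closest work to the present one is the recent article of Gianatti, Mierez and Silva \cite{GMiS} on state constrained MFGs, where the comparison principle is already replaced by a direct study of trajectories. That analysis uses an approximate common modulus of continuity for the discrete value functions, recovery sequences with varying initial points, a reformulation of the finite game as an entropy penalized problem on path measures, and a Fatou lemma for varying measures and integrands. It covers nonsmooth domains and nonseparable costs, which we do not consider. On the other hand, it assumes that states and velocities range in compact sets, so that the space of paths is compact from the outset. It therefore does not contain the theorem of \cite{HS}.

Our contribution is a proof of the whole of \cite[Theorem 4.1]{HS} that needs none of the intermediate steps just listed. We assume that the cost of the velocity is convex with at least $q$-th power growth, $q>1$, that the couplings are bounded and continuous, and that the initial distribution has compact support. The idea is the following. At most $L_n$ grid paths leave a given point, where $\log L_n$ is of order $N_n^t\log N_n^s$. Call such a path {\it likely} if its probability is at least $L_n^{-2}$. The other paths have total probability at most $L_n^{-1}$, which is small enough to discard them even in the Wasserstein distance. Moreover, the cost of a path exceeds the discrete value by exactly $\epsilon_n$ times minus the logarithm of its probability, so each likely path is almost optimal. This gives compactness at once. After rounding continuous paths to the grid, it also gives a single chain of inequalities, \eqref{chain} below, which yields both the convergence of the values and the equilibrium property. No expected cost is ever estimated, and no regularity of the discrete value functions is needed.

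The separate ingredients are known. The exponential form of the optimal transitions appears in \cite{GMS} and is recalled in \cite{HS}; see also \cite{GV} for entropy penalization. Multiplying such transitions along a path is familiar from linearly solvable control problems \cite{Tod}, and the counting bound is the one used for typical sets in information theory \cite[Chapter 3]{CT}. Fischer and Silva \cite{FS}, in their study of $N$-player games, confine optimal paths to a compact set by comparison with a constant path, and change the initial point by translation. We do the same. The convex combination in Lemma \ref{rounding} is a standard device, and \cite{GMiS} uses one of the same kind to leave a margin in the velocity constraint. What we have not seen elsewhere is the use of likely paths to obtain compactness and optimality together in this problem.

Section \ref{problems} presents the two games and the assumptions. Section \ref{limits} contains the study of likely paths, followed by the convergence result, Theorem \ref{main}.

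\section{The continuous and the finite Mean Field Game problems}\label{problems}
For a Polish space $X$, let $\PP(X)$ be the set of Borel probability measures on $X$, and let $\PP_1(X)$ be the subset of those with finite first moment, endowed with the $1$-Wasserstein distance $d_1$. We use three textbook facts (see \cite[Proposition 7.1.5]{AGS} and \cite[Theorem 2.1]{Bil}). Convergence in $d_1$ implies narrow convergence. If $K$ is compact, then $(\PP(K),d_1)$ is compact. If $\mu_n\to\mu$ narrowly and $F$ is closed, then $\mu(F)\geq\limsup_n\mu_n(F)$ (the portmanteau theorem).

Fix $T>0$ and $q\in(1,\infty)$. Let $\Gamma:=C([0,T];\R^d)$, with the supremum norm, and let $e_t(\gamma):=\gamma(t)$. Image measures are denoted by $\sharp$. The data of the game satisfy the following assumption.\medskip

\noindent{\bf(H1)} (i) The function $\ell:\R^d\to\R$ is convex, and $\ell(\alpha)\geq a|\alpha|^q-b$ for some $a>0$, $b\geq0$ and all $\alpha\in\R^d$.\smallskip\\
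(ii) The functions $f,g:\R^d\times\PP_1(\R^d)\to\R$ are bounded and continuous.\smallskip\\
(iii) The measure $m_0\in\PP(\R^d)$ is compactly supported.\medskip

The value function associated with a flow $m\in C([0,T];\PP_1(\R^d))$ is
\begin{equation}\label{value}
u(x,t):=\inf\left\{\int_t^T\big[\ell(\dot\gamma(s))+f(\gamma(s),m(s))\big]\dd s+g(\gamma(T),m(T))\;\Big|\;\gamma\in W^{1,q}([0,T];\R^d),\ \gamma(t)=x\right\}.
\end{equation}

\begin{definition}
A measure $\xi^*\in\PP(\Gamma)$ is a MFG equilibrium if the flow $m(t):=e_t\sharp\xi^*$ belongs to $C([0,T];\PP_1(\R^d))$, $m(0)=m_0$, and $\xi^*$-almost every $\gamma$ attains the infimum in \eqref{value} for $(x,t)=(\gamma(0),0)$.
\end{definition}

\begin{remark}\label{viscosity}
Assumptions {\bf(H3)}-{\bf(H4)} of {\rm\cite{HS}} consist of {\bf(H1)} and three further conditions: an upper bound $\ell(\alpha)\leq C(1+|\alpha|^q)$, the $C^1$ regularity of $f$ and $g$ in $x$ with uniformly bounded gradients, and a modulus of continuity for $f$ and $g$ in the measure variable. Under those assumptions it is classical that \eqref{value} is the unique bounded continuous viscosity solution of
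\begin{equation}\label{hjb}
-\partial_tu+H(\nabla u)=f(x,m(t))\ \ \mbox{in }\R^d\times(0,T),\qquad u(\cdot,T)=g(\cdot,m(T)),
\end{equation}
where $H(z):=\sup_\alpha\{-z\cdot\alpha-\ell(\alpha)\}$; see {\rm\cite[Proposition 1.3, Remark 1.1 and Theorem 2.1]{BDL}} and {\rm\cite[Theorem 2.1]{DLL}}. This fact is also quoted in {\rm\cite{HS}}. Here it serves only to match the two descriptions of $u$, since all the proofs below work with \eqref{value}.
\end{remark}

We turn to the finite games of \cite{HS}. They depend on positive integers $N_n^t$, $N_n^s$ and on numbers $\epsilon_n>0$, subject to the following assumption.\medskip

\noindent{\bf(H2)} As $n\to\infty$, we have $N_n^t\to\infty$, $\;N_n^t/N_n^s\to0\;$ and $\;\epsilon_nN_n^t\log N_n^s\to0$.\medskip

Set $\dt:=T/N_n^t$, $\dx:=1/N_n^s$ and
$$
\Tn:=\{t_k:=k\dt\;|\;k=0,\dots,N_n^t\},\qquad \Sn:=\dx\Z^d\cap[-N_n^s,N_n^s]^d,
$$
so that $|\Sn|=(2(N_n^s)^2+1)^d$. Let $\pi_n:\R^d\to\dx\Z^d$ round each coordinate to the nearest multiple of $\dx$, with ties rounded up. Then $|\pi_n(z)-z|\leq\sqrt d\,\dx/2$. We take $n$ large enough for $M_{n,0}:=\pi_n\sharp m_0$ to be carried by $\Sn$. This is the initial distribution of \cite{HS}, where the ties are assumed to be $m_0$-negligible. The finite MFG asks for $U_n:\Sn\times\Tn\to\R$ and $M_n:\Tn\to\PP(\Sn)$ such that, for $x\in\Sn$ and $0\leq k<N_n^t$,
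\begin{equation}\label{finite}
\begin{aligned}
{\rm(i)}\quad&U_n(x,t_k)=\min_{p\in\PP(\Sn)}\sum_{y\in\Sn}p(y)\left[\dt\,\ell\Big(\frac{y-x}{\dt}\Big)+U_n(y,t_{k+1})+\epsilon_n\log p(y)\right]+\dt f(x,M_n(t_k)),\\
{\rm(ii)}\quad&M_n(x,t_{k+1})=\sum_{y\in\Sn}M_n(y,t_k)\hat P_n(y,x,t_k),\\
{\rm(iii)}\quad&M_n(0)=M_{n,0},\qquad U_n(x,T)=g(x,M_n(T)).
\end{aligned}
\end{equation}
Here $0\log0=0$, and $\hat P_n(x,\cdot,t_k)$ is the unique minimizer in (i). Solutions exist by \cite[Theorem 5]{GMS}, and we fix an arbitrary one for each $n$.

For $(x,t)\in\R^d\times[0,T]$, let $\Gamma_{x,t}$ be the set of $\gamma\in\Gamma$ that are equal to $x$ on the whole interval $[0,t]$. For $(x,t)\in\Sn\times\Tn$, let $\Gamma^n_{x,t}$ be the set of {\it grid paths} in $\Gamma_{x,t}$, that is, of those that map $\Tn$ into $\Sn$ and are affine on each $[t_k,t_{k+1}]$. The weights
$$
p^n_t(\gamma):=\prod_{t\leq t_k<T}\hat P_n(\gamma(t_k),\gamma(t_{k+1}),t_k)
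$$
form a probability on $\Gamma^n_{x,t}$, an empty product being $1$. The law of the paths of the population is
$$
\xi_n:=\sum_{x\in\Sn}M_{n,0}(x)\sum_{\gamma\in\Gamma^n_{x,0}}p^n_0(\gamma)\,\delta_\gamma\in\PP(\Gamma).
$$
By \eqref{finite}(ii)-(iii), we have $M_n(t)=e_t\sharp\xi_n$ for $t\in\Tn$. We take this formula as the definition of $M_n(t)$ at the remaining times. Since $\xi_n$ has finite support, $M_n\in C([0,T];\PP_1(\R^d))$.

\section{First order MFG equilibria as limits of finite MFG equilibria}\label{limits}
Assumptions {\bf(H1)}-{\bf(H2)} are in force from now on. Put
$$
L_n:=|\Sn|^{N_n^t},\qquad\theta_n:=2\epsilon_n\log L_n,\qquad\lambda_n:=\sqrt d\,\dx/\dt .
$$
By {\bf(H2)}, both $\theta_n$ and $\lambda_n$ tend to zero, and we may suppose that they are at most $1$. We may also suppose that $\ell(0)=0$, because moving the constant $\ell(0)$ from $\ell$ to $f$ changes neither \eqref{value} nor \eqref{finite}. Define the action
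$$
A(\gamma):=\int_0^T\ell(\dot\gamma(s))\dd s\ \ \mbox{ if }\gamma\in W^{1,q}([0,T];\R^d),\qquad A(\gamma):=+\infty\ \ \mbox{ otherwise}.
$$
An interval on which $\gamma$ is constant contributes nothing to $A(\gamma)$. Finally, for $R\geq0$, set
$$
B:=T\|f\|_\infty+\|g\|_\infty,\qquad K_R:=\{\gamma\in\Gamma\;|\;|\gamma(0)|\leq R,\ A(\gamma)\leq2B+1\}.
$$
The first lemma is Tonelli's classical argument, which we include for completeness.

\begin{lemma}\label{tonelli}
The action $A$ is lower semicontinuous on $\Gamma$, and each $K_R$ is equicontinuous and compact.
\end{lemma}
\begin{proof}
If $A(\gamma)\leq c$, then $\|\dot\gamma\|_{L^q}^q\leq(c+bT)/a$. Hence, if $\gamma_j\to\gamma$ uniformly and $A(\gamma_j)\leq c$, then $\gamma\in W^{1,q}$ and $\dot\gamma_j\to\dot\gamma$ weakly in $L^q$. The set $\{v\in L^q\;|\;\int_0^T\ell(v)\dd s\leq c\}$ is convex, and it is closed by Fatou's lemma, so it is weakly closed. Thus $A(\gamma)\leq c$, which shows that $A$ is lower semicontinuous and $K_R$ is closed. By H\"older's inequality, $|\gamma(s)-\gamma(s')|\leq\|\dot\gamma\|_{L^q}|s-s'|^{1-1/q}$. So $K_R$ is equicontinuous and bounded, and the Arzel\`a-Ascoli theorem applies.
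\end{proof}

\subsection{Likely paths}
For $t\in\Tn$, the discrete cost without the entropy term is
$$
J^n_t:=A+\Phi^n_t,\qquad\mbox{where}\quad\Phi^n_t(\gamma):=\dt\sum_{t\leq t_k<T}f(\gamma(t_k),M_n(t_k))+g(\gamma(T),M_n(T)).
$$
Observe that $|\Phi^n_t|\leq B$.

\begin{definition}
For $(x,t)\in\Sn\times\Tn$, the set of likely paths from $(x,t)$ is $\Lambda^n_{x,t}:=\{\gamma\in\Gamma^n_{x,t}\;|\;p^n_t(\gamma)\geq L_n^{-2}\}$.
\end{definition}

\begin{lemma}\label{likely}
Let $(x,t)\in\Sn\times\Tn$ with $|x|\leq R$.\smallskip\\
{\rm(i)} The paths in $\Gamma^n_{x,t}\setminus\Lambda^n_{x,t}$ have total probability at most $1/L_n$. In particular, $\Lambda^n_{x,t}\neq\emptyset$.\smallskip\\
{\rm(ii)} Every $\gamma\in\Gamma^n_{x,t}$ satisfies $U_n(x,t)\leq J^n_t(\gamma)$.\smallskip\\
{\rm(iii)} Every $\gamma\in\Lambda^n_{x,t}$ satisfies $J^n_t(\gamma)\leq U_n(x,t)+\theta_n$ and belongs to $K_R$.
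\end{lemma}
\begin{proof}
Assertion (i) holds because $\Gamma^n_{x,t}$ has at most $L_n$ elements and $L_n>1$.

Given $c:\Sn\to\R$, put $Z:=\sum_ye^{-c(y)/\epsilon_n}$ and $\hat p(y):=e^{-c(y)/\epsilon_n}/Z$. For $p\in\PP(\Sn)$,
$$
\sum_yp(y)\big[c(y)+\epsilon_n\log p(y)\big]=-\epsilon_n\log Z+\epsilon_n\sum_yp(y)\log\frac{p(y)}{\hat p(y)}.
$$
By Jensen's inequality, the last sum is nonnegative and vanishes only for $p=\hat p$. So the minimizer of the left hand side is $\hat p$, and the minimum $-\epsilon_n\log Z$ equals $c(y)+\epsilon_n\log\hat p(y)$ for {\it every} $y$. Applied to \eqref{finite}(i), this gives, for all $z,y\in\Sn$ and $k<N_n^t$,
$$
U_n(z,t_k)-U_n(y,t_{k+1})=\dt\,\ell\Big(\frac{y-z}{\dt}\Big)+\dt f(z,M_n(t_k))+\epsilon_n\log\hat P_n(z,y,t_k).
$$
Summing along $\gamma\in\Gamma^n_{x,t}$ from time $t$ to time $T$, we obtain
\begin{equation}\label{gibbs}
J^n_t(\gamma)-U_n(x,t)=-\epsilon_n\log p^n_t(\gamma).
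\end{equation}
The right hand side is nonnegative, and it is at most $\theta_n$ if $\gamma$ is likely. This proves (ii) and the inequality in (iii). Lastly, (ii) applied to the constant path gives $U_n(x,t)\leq B$. A likely path therefore satisfies $A(\gamma)\leq J^n_t(\gamma)+B\leq2B+\theta_n\leq 2B+1$.
\end{proof}

Fix $R_0$ such that all the measures $M_{n,0}$ are carried by $\{|x|\leq R_0\}$. Discarding the unlikely paths gives all the compactness that we need.

\begin{proposition}\label{compactness}
Every subsequence of $(\xi_n)$ has a narrowly convergent subsequence. If $\xi_n\to\xi^*$ narrowly along a subsequence, then the flow $m(t):=e_t\sharp\xi^*$ belongs to $C([0,T];\PP_1(\R^d))$, $m(0)=m_0$, and $M_n\to m$ in $C([0,T];\PP_1(\R^d))$ along that subsequence.
\end{proposition}
\begin{proof}
Let $K:=K_{R_0}$. By Lemma \ref{likely}(i) and (iii), $\xi_n(\Gamma\setminus K)\leq1/L_n\leq(N_n^s)^{-2}$. Move this mass to the zero path, and call the resulting measure $\tilde\xi_n\in\PP(K)$. Grid paths have norm at most $\sqrt d\,N_n^s$, so
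$$
d_1(\xi_n,\tilde\xi_n)\leq\sqrt d/N_n^s\to0 .
$$
Since $\PP(K)$ is compact, every subsequence of $(\xi_n)$ has a further subsequence that converges in $d_1$, hence narrowly, to an element of $\PP(K)$. In particular, if $\xi_n\to\xi^*$ narrowly along a subsequence, then $\xi^*\in\PP(K)$ and the convergence holds in $d_1$. As each $e_t$ is $1$-Lipschitz and $\xi^*$ is carried by $K$,
$$
\sup_{t\in[0,T]}d_1(M_n(t),m(t))\leq d_1(\xi_n,\xi^*)\to0,\qquad d_1(m(s),m(t))\leq\max_{\gamma\in K}|\gamma(s)-\gamma(t)|.
$$
The second inequality shows that $m$ is continuous. Finally, $d_1(M_n(0),m_0)\leq\sqrt d\,\dx\to0$, so $m(0)=m_0$.
\end{proof}

\subsection{Passage to the limit}
A grid path is admissible for the continuous problem as it stands. In the other direction, we contract a path slightly towards its starting point and then round it. The contraction lets the convexity of $\ell$ absorb the rounding error.

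\begin{lemma}\label{rounding}
For every $R\geq0$ there is $C_R>0$ such that the following holds for all large $n$. If $(x,t)\in\Sn\times\Tn$ and $\gamma\in\Gamma_{x,t}\cap K_R$, then some $\zeta\in\Gamma^n_{x,t}$ satisfies
$$
\max_k|\zeta(t_k)-\gamma(t_k)|\leq C_R\lambda_n\qquad\mbox{and}\qquad A(\zeta)\leq A(\gamma)+C_R\lambda_n .
$$
\end{lemma}
\begin{proof}
Let $\zeta$ be the piecewise affine path with nodes $\zeta(t_k):=\pi_n\big((1-\lambda_n)\gamma(t_k)+\lambda_nx\big)$. It equals $x$ on $[0,t]$. Each rounding error is at most $\sqrt d\,\dx/2=\lambda_n\dt/2$. Hence $|\zeta(t_k)-\gamma(t_k)|\leq(2D+T)\lambda_n$, where $D$ bounds the norms of the paths in $K_R$. In particular, $\zeta\in\Gamma^n_{x,t}$ as soon as $N_n^s\geq3D+T$. Moreover,
$$
\frac{\zeta(t_{k+1})-\zeta(t_k)}{\dt}=(1-\lambda_n)\,\frac1{\dt}\int_{t_k}^{t_{k+1}}\dot\gamma(s)\dd s+\lambda_nz_k\qquad\mbox{with }|z_k|\leq1 .
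$$
We apply $\ell$, use convexity and Jensen's inequality, multiply by $\dt$ and sum over $k$. Since $A(\gamma)\geq-bT$, this gives
\[
A(\zeta)\leq(1-\lambda_n)A(\gamma)+\lambda_nT\max_{|z|\leq1}\ell(z)\leq A(\gamma)+\lambda_nT\Big(b+\max_{|z|\leq1}\ell(z)\Big).\qedhere
\]
\end{proof}

Now fix a subsequence, still indexed by $n$, along which $\xi_n\to\xi^*$ narrowly. Let $m$ be the flow given by Proposition \ref{compactness}, let $u$ be its value function \eqref{value}, and set
$$
J_t:=A+\Phi_t,\qquad\mbox{where}\quad\Phi_t(\gamma):=\int_t^Tf(\gamma(s),m(s))\dd s+g(\gamma(T),m(T)).
$$
Then $|\Phi_t|\leq B$, and $\Phi_t$ is continuous on $\Gamma$ by dominated convergence. For $|x|\leq R$ we have
\begin{equation}\label{restricted}
u(x,t)=\inf_{\Gamma_{x,t}}J_t=\inf_{\Gamma_{x,t}\cap K_R}J_t .
\end{equation}
The first equality holds because the cost in \eqref{value} does not depend on the path before time $t$. The second holds because the constant path costs at most $B$, while a path in $\Gamma_{x,t}\setminus K_R$ costs more than $B+1$.

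\begin{proposition}\label{comparison}
For every $R\geq0$ there is a sequence $\kappa_n\to0$ such that, for all large $n$, all $(x,t)\in\Sn\times\Tn$ with $|x|\leq R$, and all $\gamma\in\Lambda^n_{x,t}$,
\begin{equation}\label{chain}
u(x,t)\;\leq\;J_t(\gamma)\;\leq\;U_n(x,t)+\kappa_n\;\leq\;u(x,t)+2\kappa_n .
\end{equation}
\end{proposition}
\begin{proof}
We first check that the error in the coupling terms,
$$
\eta_n:=\sup\Big\{|\Phi^n_t(\zeta)-\Phi_t(\gamma)|\;\Big|\;t\in\Tn,\ \gamma\in K_R,\ \zeta\in\Gamma,\ \max_k|\zeta(t_k)-\gamma(t_k)|\leq C_R\lambda_n\Big\},
$$
tends to zero. For such $\gamma$ and $\zeta$, and for $|s-t_k|\leq\dt$, consider the points $w:=(\gamma(s),m(s))$ and $w':=(\zeta(t_k),M_n(t_k))$. Their distance tends to zero uniformly, because $K_R$ is equicontinuous, $m$ is uniformly continuous and $M_n\to m$ uniformly. The point $w$ stays in a fixed compact set, namely the image of $K_R\times[0,T]$. Since $f$ and $g$ are continuous, it follows that $|f(w')-f(w)|$ and $|g(w')-g(w)|$ tend to zero uniformly. Integrating the first difference over each $[t_k,t_{k+1}]$, and taking $s=t_k=T$ in the second, we get $\eta_n\to0$.

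Put $\kappa_n:=\theta_n+C_R\lambda_n+\eta_n$. The first inequality in \eqref{chain} follows from \eqref{restricted}. By Lemma \ref{likely}(iii), a likely path $\gamma$ lies in $K_R$, and
$$
J_t(\gamma)\leq J^n_t(\gamma)+\eta_n\leq U_n(x,t)+\theta_n+\eta_n,
$$
which gives the second. For the third, take any $\gamma'\in\Gamma_{x,t}\cap K_R$, and let $\zeta$ be the grid path that Lemma \ref{rounding} associates with it. By Lemma \ref{likely}(ii),
$$
U_n(x,t)\leq J^n_t(\zeta)\leq J_t(\gamma')+C_R\lambda_n+\eta_n .
$$
Taking the infimum over $\gamma'$ and using \eqref{restricted}, we obtain $U_n(x,t)\leq u(x,t)+\kappa_n$.
\end{proof}

We can now prove the convergence theorem. By Remark \ref{viscosity}, it contains \cite[Theorem 4.1]{HS}: the assumptions made there imply {\bf(H1)}-{\bf(H2)}, and under them $u$ is the viscosity solution of \eqref{hjb}.

\begin{theorem}\label{main}
Assume {\bf(H1)}-{\bf(H2)}. For each $n$, let $(U_n,M_n)$ be any solution of \eqref{finite}, with path law $\xi_n$.\smallskip\\
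{\rm(i)} The sequence $(\xi_n)$ has narrow limit points in $\PP(\Gamma)$, and each of them is a MFG equilibrium.\smallskip\\
{\rm(ii)} Suppose that $\xi_n\to\xi^*$ narrowly along a subsequence. Let $m(t):=e_t\sharp\xi^*$, and let $u$ be given by \eqref{value}. Then, along that subsequence, $M_n\to m$ in $C([0,T];\PP_1(\R^d))$ and, for every compact set $Q\subseteq\R^d$,
$$
\sup_{(x,t)\in(\Sn\cap Q)\times\Tn}|U_n(x,t)-u(x,t)|\to0 .
$$
\end{theorem}
\begin{proof}
Proposition \ref{compactness} gives the existence of limit points, the continuity of $m$, the equality $m(0)=m_0$ and the convergence of $M_n$. A likely path leaves every grid point, so \eqref{chain} gives $|U_n(x,t)-u(x,t)|\leq\kappa_n$ at all grid points with $|x|\leq R$. This proves (ii).

It remains to show that $\xi^*$-almost every path is optimal. The action is invariant under translations, so
$$
u(x,0)=\inf\{A(\gamma)+\Phi_0(x+\gamma)\;|\;\gamma(0)=0,\ A(\gamma)<\infty\}.
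$$
As an infimum of continuous functions of $x$, the function $u(\cdot,0)$ is upper semicontinuous. Since $J_0$ is lower semicontinuous by Lemma \ref{tonelli}, the set
$$
F_r:=\{\gamma\in\Gamma\;|\;J_0(\gamma)\leq u(\gamma(0),0)+r\}
$$
is closed for every $r>0$. By \eqref{chain} with $R=R_0$, for large $n$ it contains $\Lambda^n_{x,0}$ for every $x$ in the support of $M_{n,0}$. Thus $\xi_n(F_r)\geq1-1/L_n$ by Lemma \ref{likely}(i), and the portmanteau theorem gives $\xi^*(F_r)=1$. Letting $r$ decrease to $0$, we conclude that $J_0(\gamma)=u(\gamma(0),0)$ for $\xi^*$-almost every $\gamma$. This proves (i).
\end{proof}

\begin{remark}
If the continuous game has only one equilibrium, then Proposition \ref{compactness} and Theorem \ref{main}{\rm(i)} show that the whole sequence $(\xi_n)$ converges to it. In that case no subsequence is needed in Theorem \ref{main}{\rm(ii)}.
\end{remark}

\end{document}
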